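# A Short Proof that Differences of Power Means Define Hilbertian Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and elementary proof that the two-parameter family of Topsøe, Fuglede, Hein and Bousquet consists of Hilbertian metrics. The main observation is that, for $t\ge 1$, the derivative of $-(x^t+y^t)^{1/t}$ with respect to $t$ is a product of two positive definite kernels. Apart from calculus, the proof uses only the Schur product theorem and Schoenberg's embedding criterion. It covers the whole parameter range, including equal and infinite parameters.

## 1 Introduction

Kernel methods can be applied to histograms and other probability measures as soon as one has a metric on them which embeds isometrically into a Hilbert space. Common choices for the squared distance are:

- the squared Hellinger distance and the total variation,
- the Jensen-Shannon divergence,
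- the symmetric $\chi^2$-measure.

Hein and Bousquet [5, Theorem 3.2] obtain all of these from one family $d_{\alpha|\beta}$ of Hilbertian metrics on $\mathbb R_+=[0,\infty)$. Up to a constant, $d^2_{\alpha|\beta}$ is the difference of the power means of orders $\alpha$ and $\beta$. Here $\alpha\ge1$, and either $\frac12\le\beta\le\alpha$ or $\beta\le-1$.

Their proof treats $\beta\le-1$, using results on fractional powers and reciprocals of conditionally positive definite kernels. For all positive $\beta$ it refers to Fuglede [3], who confirmed this conjecture of Topsøe [9] as an application of his spectral theory of spirals in Hilbert space, see also [4].¹ Direct arguments are known for special cases. The triangle inequality when one parameter equals $1$ is studied in [7, 10]. Briët and Harremoës [2] use the Gamma integral to treat a different family which also contains the Jensen-Shannon divergence.

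The difficult range is $1<\beta\le\alpha$. There the quadratic forms of the two means have the same sign, so their sizes have to be compared. We do this by differentiating in the order of the mean. No spectral representation is needed, and no result of [3] or [5] is used. Section 2 states the two standard facts we rely on, Section 3 contains the theorem and its proof, and Section 4 transfers it to probability measures.

¹ We did not have the full text of [3] at hand. Our description of it rests on the accounts in [2, 5] and on our recollection of its abstract.

## 2 Hilbertian Metrics and Conditionally Positive Definite Kernels

**Definition 2.1** *A symmetric function $k:\mathcal X\times\mathcal X\to\mathbb R$ is called positive definite (pd) if $\sum_{i,j}c_ic_jk(x_i,x_j)\ge0$ for every finite choice of points $x_i\in\mathcal X$ and real numbers $c_i$. It is called conditionally positive definite (cpd) if this holds whenever $\sum_ic_i=0$.*

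A kernel of the form $\int\phi_s(x)\phi_s(y)\,d\rho(s)$ with $\rho\geq 0$ is pd, since its quadratic form is an integral of squares. The quadratic form of $g(x)+g(y)$ vanishes when $\sum_ic_i=0$. Both classes are closed under pointwise limits. Beyond these remarks we need two classical facts.

**Lemma 2.1 (Schur, see [1, Chapter 3, Theorem 1.12])** *The pointwise product of two pd kernels is pd.*

**Lemma 2.2 (Schoenberg [8], see also [1, Chapter 3])** *Let $d:\mathcal X\times\mathcal X\to\mathbb R_+$ be symmetric and vanish exactly on the diagonal. Then $-d^2$ is cpd if and only if $d$ is a Hilbertian metric, that is, $d(x,y)=\|\phi_x-\phi_y\|$ for some map $\phi$ into a Hilbert space.*

## 3 Homogeneous Hilbertian Metrics on $\mathbb R_+$ from Power Means

For $t\neq0$ we split the power mean $M_t$ into two factors:

$$M_t=w(t)\,N_t,\qquad w(t)=2^{-1/t},\qquad N_t(x,y)=(x^t+y^t)^{1/t}.$$

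Boundary values are defined by continuity. Thus $N_\infty=\max$, $N_{-\infty}=\min$ and $w(\pm\infty)=1$, and $N_t(x,y)=0$ if $t<0$ and $xy=0$. The function $w$ is positive, and it is strictly increasing on $(0,\infty]$. For $\alpha\ne\beta$ the family is²

$$d^2_{\alpha|\beta}=\left|\frac{2^{1/\beta}N_\alpha-2^{1/\alpha}N_\beta}{2^{1/\alpha}-2^{1/\beta}}\right|=\left|\frac{M_\alpha-M_\beta}{w(\alpha)-w(\beta)}\right|.\tag{1}$$

For equal parameters $0<t<\infty$ we put

$$d^2_{t|t}(x,y)=\frac{N_t(x,y)}{\log2}\,\bigl[u\log(2u)+v\log(2v)\bigr],\qquad u=\frac{x^t}{x^t+y^t},\quad v=1-u,\tag{2}$$

with $0\log0=0$ and $d_{t|t}(0,0)=0$. We define $d^2_{\infty|\infty}$ as the limit of (2) for $t\to\infty$. It equals $\max\{x,y\}$ for $x\ne y$ and $0$ for $x=y$.

² In [5] the first fraction is printed without the absolute value. For $\beta<0$ this makes no difference. For $\beta>0$ it is a sign misprint: $(\alpha,\beta)=(\infty,1)$ would give $-|x-y|$, whereas the examples and the limit formula in [5] have the positive sign. Also, the denominator vanishes at the single pair $(\infty,-\infty)$. There we replace it by $1$.

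**Theorem 3.1** *Let $\alpha\in[1,\infty]$, and let $\beta\in[\frac12,\alpha]$ or $\beta\in[-\infty,0)$. Then $d_{\alpha|\beta}$ is a Hilbertian metric on $\mathbb R_+$. It is $1/2$-homogeneous, meaning that $d_{\alpha|\beta}(cx,cy)=\sqrt c\,d_{\alpha|\beta}(x,y)$ for $c\ge0$. For $\beta\in[1,\infty]$ we have $d^2_{\alpha|\beta}\to d^2_{\beta|\beta}$ pointwise as $\alpha\to\beta$, and for finite $\beta$ this limit equals $\frac{\beta^22^{1/\beta}}{\log2}\,\partial_\beta M_\beta$.*

This is Theorem 3.2 of [5] together with the values $-1<\beta<0$, which require no extra work. The proof rests on one lemma. For $a,b>0$ let

$$h(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$

**Lemma 3.1** *On $(0,\infty)$ the kernel $(a+b)^p$ is pd for $p\le0$ and cpd for $1<p\le2$. The kernel $h$ is pd.*

**Proof:** The case $p=0$ is trivial, and the case $p=-q<0$ follows from

$$(a+b)^{-q}=\frac1{\Gamma(q)}\int_0^\infty e^{-sa}e^{-sb}\,s^{q-1}\,ds .$$

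For $0<q\le1$ we integrate this identity in both variables. By Tonelli's theorem,

$$I_q(a,b):=\int_0^a\!\!\int_0^b(\xi+\eta)^{-q}\,d\eta\,d\xi=\frac1{\Gamma(q)}\int_0^\infty(1-e^{-sa})(1-e^{-sb})\,s^{q-3}\,ds .$$

Hence $I_q$ is pd, and so is $I_0(a,b)=ab$. Evaluating the double integral gives

$$h=I_1,\qquad (a+b)^p=a^p+b^p+p(p-1)\,I_{2-p}(a,b)\quad\text{for }1<p\le2,$$

which proves the other two claims. □

**Proof of Theorem 3.1:** Let $x,y>0$ and write $a=x^t$, $b=y^t$. Differentiating $\log N_t=\frac1t\log(x^t+y^t)$ gives

$$-\,\partial_tN_t(x,y)=\frac1{t^2}\,(a+b)^{\frac1t-1}\;h(a,b).\tag{3}$$

For $t\ge1$ the exponent $\frac1t-1$ is at most $0$. The right-hand side is then a product of pd kernels by Lemma 3.1, so it is pd by Lemma 2.1.

*Step 1: $M_\beta-M_\alpha$ is cpd.* By continuity it suffices to consider points $x_i>0$. Fix such points and numbers $c_i$ with $\sum_ic_i=0$, and put

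$$f(t)=\sum_{i,j}c_ic_j\,N_t(x_i,x_j).$$

We have to show that $w(\alpha)f(\alpha)\le w(\beta)f(\beta)$. Since $N_1(x,y)=x+y$, we have $f(1)=0$. By (3), $f'(t)\le0$ for $t\ge1$. So $f$ is non-increasing and non-positive on $[1,\infty]$.

If $1\le\beta\le\alpha$, it follows that

$$w(\alpha)f(\alpha)\le w(\beta)f(\alpha)\le w(\beta)f(\beta).$$

If $\frac12\le\beta<1$ or $-\infty<\beta<0$, then Lemma 3.1 with $p=1/\beta$, applied to the points $x_i^\beta$, gives $f(\beta)\ge0$. This passes to the limit $\beta=-\infty$. In these cases $w(\alpha)f(\alpha)\le0\le w(\beta)f(\beta)$.

*Step 2: distinct parameters.* Symmetry, homogeneity and $d_{\alpha|\beta}(x,x)=0$ can be read off from (1) and (2). Let $x\ne y$ and $0<t<\infty$. We have $w'(t)=w(t)\log(2)/t^2$ and $h(a,b)=-(a+b)(u\log u+v\log v)$, so (3) yields

$$\partial_tM_t(x,y)=w'(t)\,d^2_{t|t}(x,y).\tag{4}$$

This also holds if $xy=0$, where both sides equal $w'(t)\max\{x,y\}$.

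The bracket in (2) is strictly convex in $u$, with minimum $0$ at $u=\frac12$. Hence $d^2_{t|t}(x,y)>0$, and (4) shows that $M_\beta(x,y)<M_\alpha(x,y)$ for $0<\beta<\alpha\le\infty$. For $\beta<0$ the arithmetic-geometric mean inequality gives $M_\beta\le\sqrt{xy}<M_1\le M_\alpha$.

Thus for $\beta\neq\alpha$ the kernel $d^2_{\alpha|\beta}$ is a positive multiple of $M_\alpha-M_\beta$ and vanishes only on the diagonal. By Step 1 and Lemma 2.2, $d_{\alpha|\beta}$ is a Hilbertian metric.

*Step 3: equal parameters.* For positive parameters, (1) is a difference quotient of $M_t$ with respect to the variable $w(t)\in(0,1]$. By (4) and the mean value theorem, $d^2_{\alpha|\beta}(x,y)=d^2_{t|t}(x,y)$ for some $t$ between $\alpha$ and $\beta$. Since $d^2_{t|t}(x,y)$ is continuous in $t\in(0,\infty]$, the limit for $\alpha\to\beta$ is $d^2_{\beta|\beta}(x,y)$. Its expression as a derivative is (4).

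Finally, for $\beta\in[1,\infty]$ the kernel $-d^2_{\beta|\beta}$ is a pointwise limit of the cpd kernels $-d^2_{t|\beta}=-d^2_{\beta|t}$ with $t\geq 1$, $t\ne\beta$. It is therefore cpd. It vanishes only on the diagonal, so Lemma 2.2 applies again. □

### 3.1 Discussion

The ingredients of this proof are known. The facts in Lemma 3.1 are classical, see [1, Chapter 3], and integrating the Gamma integral is also the method of [2]. The second case of Step 1, where the two quadratic forms have opposite signs, follows the idea used in [5] for negative $\beta$. Formula (3) is the usual computation behind the monotonicity of power means, and it is equivalent to the limit formula in [3, 5].

What we add, and have not seen elsewhere, is to read (3) as a product of pd kernels. This makes $f$ monotone, and the range $1<\beta\le\alpha$ then follows in one line.

For $\alpha\ge1$ the theorem covers every $\beta\neq0$ with $\beta\le\alpha$ for which its conclusion is true.

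**Proposition 3.1** *If $\alpha\in[1,\infty]$ and $0<\beta<\frac12$, then $d_{\alpha|\beta}$ violates the triangle inequality.*

**Proof:** Write $d=d_{\alpha|\beta}$ and let $0<y<1$. Since $d(x,0)=\sqrt x$, the triangle inequality would give $d^2(1,y)\ge(1-\sqrt y)^2\ge1-2\sqrt y$. On the other hand, $N_\alpha(1,y)\le1+y$ and $N_\beta(1,y)\ge1+y^\beta$, so

$$d^2(1,y)\le1-\frac{w(\beta)\,y^\beta-w(\alpha)\,y}{w(\alpha)-w(\beta)} .$$

As $\beta<\frac12$, the two bounds contradict each other for small $y$. □

## 4 Covariant Metrics on Probability Measures

For completeness we include the passage to the set $\mathcal M^1_+(\mathcal X)$ of probability measures on a measurable space $\mathcal X$. The construction and its proof are due to Hein, Lal and Bousquet [6].

**Corollary 4.1** *Let $\alpha,\beta$ be as in Theorem 3.1. For $P,Q\in\mathcal M^1_+(\mathcal X)$ with densities $p,q$ with respect to a $\sigma$-finite measure $\mu$, put*

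$$D^2_{\alpha|\beta}(P,Q)=\int_{\mathcal X}d^2_{\alpha|\beta}(p,q)\,d\mu .$$

*This value does not depend on $\mu$, and $D_{\alpha|\beta}$ is a Hilbertian metric on $\mathcal M^1_+(\mathcal X)$.*

**Proof:** We drop the indices. The triangle inequality through $0$ and homogeneity give $d^2(x,y)\le2d^2(1,0)(x+y)$, so the integral is finite. By homogeneity it equals $\int d^2(dP/d\nu,dQ/d\nu)\,d\nu$ with $\nu=P+Q$, which does not involve $\mu$. It vanishes exactly when $p=q$ almost everywhere. Given $P_1,\dots,P_n$, take $\mu=\sum_iP_i$ and integrate the cpd inequality for $-d^2$. This shows that $-D^2$ is cpd, and Lemma 2.2 applies. □

The distances named in the introduction arise, up to constant factors, from

$$d^2_{1|\frac12}=(\sqrt x-\sqrt y)^2,\qquad d^2_{\infty|1}=|x-y|,$$

$$d^2_{1|1}=x\log_2\frac{2x}{x+y}+y\log_2\frac{2y}{x+y},\qquad d^2_{1|-1}=\frac{(x-y)^2}{3(x+y)} .$$

## 5 Conclusion

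We proved that $d_{\alpha|\beta}$ is a Hilbertian metric on the full parameter range of [5]. The appeal to the theory of spirals is replaced by one differentiation and one Schur product, and the Gamma integral supplies every positivity statement that is needed. The same argument covers $-1<\beta<0$, while for $0<\beta<\frac12$ the triangle inequality fails.
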